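# Extremal indices and monotone drift functions: a second moment argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts, Rosenthal, Segers and Sousa showed that the extremal index of a geometrically ergodic Markov chain, if it exists, is positive when the drift function is non-decreasing in the upper tail and satisfies a conditional moment bound. We prove their theorem in a few lines from the first two moments of the number of exceedances, and obtain an explicit lower bound. The same argument shows that the conditional moment bound can be weakened to integrability of the drift function. Monotonicity cannot then be omitted in general, but it can for reversible chains.

**Keywords.** Extremal Index; Drift Function; Second Moment Method; Markov Chains; MCMC.

## 1 Introduction

The extremal index $\theta\in[0,1]$ of a stationary process measures how strongly its large values cluster. When $\theta=0$, the process reaches high levels much later than an independent sample from the same distribution would. This is undesirable in an MCMC sampler, and one may hope that fast convergence to equilibrium rules it out.

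The central result in this direction is Theorem 4.1 of Roberts, Rosenthal, Segers and Sousa (2006), hereafter RRSS. It states that, for a geometrically ergodic chain, $\theta$ is positive if it exists and if the drift function $V$ is eventually non-decreasing with $\mathrm E[V(X)/V(u)\mid X>u]$ bounded at high levels $u$. Their proof thins the chain to every $k$-th observation and splits the event of an exceedance according to the time of the last one. It then bounds the chance of a late return, with both $k$ and the level tuned to make that bound less than one.

Another known route combines an anticlustering condition with a blocking argument and a mixing condition; see Basrak and Segers (2009, Proposition 4.2) and Buriticá *et al.* (2021, Theorem 2.3). For regularly varying functions of Markov chains, Kulik *et al.* (2019) derive anticlustering and limiting variances of exceedance counts from a drift condition, using regeneration.

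Our proof needs none of these constructions. The hypotheses bound the second moment of the number of exceedances, and the Cauchy–Schwarz inequality does the rest. This use of Cauchy–Schwarz is the classical second moment method (Chung and Erdős, 1952), and the idea of dominating the indicator of an exceedance by a multiple of $V$ is taken from RRSS.

Section 2 fixes notation, and section 3 contains the whole proof of the theorem. The remaining sections extend it. RRSS ask whether their condition on $V$ is needed, and in section 4 we show that for an eventually non-decreasing $V$ integrability is enough, whereas geometric ergodicity alone is not. Section 5 treats reversible chains, including those of the Metropolis algorithm. Throughout, as in Theorem 4.1 of RRSS, existence of the extremal index is an assumption.

## 2 Preliminaries

Let $\{X_n\}$ be a stationary Markov chain on $\mathbb R$ with transition kernel $P$ and stationary distribution $\pi$, and let $X$ have law $\pi$. Put $x_+=\sup\{x:\pi(x,\infty)>0\}$. Like RRSS, we always assume that $\pi(\{x_+\})=0$.

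**The extremal index.** Write $M_n=\max(X_1,\dots,X_n)$. The chain has extremal index $\theta$ if to each $\tau>0$ there correspond levels $u_n=u_n(\tau)$ with

$$
n\Pr[X>u_n]\to\tau\quad\text{and}\quad \Pr[M_n\le u_n]\to \mathrm e^{-\theta\tau},\qquad n\to\infty. \tag{2.1}
$$

The first limit forces $u_n\to x_+$, with $u_n<x_+$ for large $n$.

**Geometric ergodicity.** Let $V\ge1$ be measurable and finite $\pi$-almost everywhere. We call the chain *geometrically ergodic with drift function $V$* if there are constants $0<R<\infty$ and $0<\rho<1$ such that

$$
\left|\int g(y)\,\{P^k(x,\mathrm dy)-\pi(\mathrm dy)\}\right|\le R\rho^kV(x) \tag{2.2}
$$

for all $x$, all $k\ge1$ and all measurable $g$ with $|g|\le V$. This is condition (2.5) of RRSS. We shall apply it only to bounded $g$.

The usual source of (2.2) is a drift inequality

$$
PV\le\lambda V+b\mathbf 1_D,\qquad 0<\lambda<1,\quad 0\le b<\infty. \tag{2.3}
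$$

If the chain is $\varphi$-irreducible and aperiodic, $D$ is a small set and $V$ is finite, then (2.3) implies (2.2) (Meyn and Tweedie, 1993, Theorem 16.0.1). We need this implication only in Example 4.3.

## 3 Geometrically ergodic Markov chains

The following is Theorem 4.1 of RRSS under its original hypotheses, with a lower bound added to the conclusion.

**THEOREM 3.1.** *Let $\{X_n\}$ satisfy (2.2). Suppose that $V$ is non-decreasing on $[x_0,x_+)$ for some $x_0<x_+$ and that*

$$
C:=\limsup_{u\uparrow x_+}\mathrm E\left[\frac{V(X)}{V(u)}\,\middle|\,X>u\right]<\infty. \tag{3.1}
$$

*If the extremal index $\theta$ exists, then*

$$
\theta\ge\left(1+\frac{2CR\rho}{1-\rho}\right)^{-1}>0.
$$

*Proof.* Fix $c>C$ and $\tau>0$, and put $u=u_n(\tau)$, $A=(u,x_+)$ and $p=\pi(A)$. For large $n$ we have $p>0$, $V(u)\mathbf 1_A\le V$, and $\int_AV\,\mathrm d\pi\le cV(u)p<\infty$. Taking $g=V(u)\mathbf 1_A$ in (2.2) gives $P^k(x,A)\le p+R\rho^kV(x)/V(u)$. Integrate over $x\in A$ with respect to $\pi$ to get

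$$
\Pr[X_0\in A,\,X_k\in A]\le p^2+\gamma_kp,\qquad k\ge1, \tag{3.2}
$$

where $\gamma_k=cR\rho^k$.

Let $N=\sum_{i=1}^n\mathbf 1(X_i\in A)$ and $K=1+2\sum_{k\ge1}\gamma_k$. By stationarity and (3.2), $\mathrm E[N]=np$ and $\mathrm E[N^2]\le np(np+K)$. The Cauchy–Schwarz inequality therefore gives

$$
\Pr[N>0]\ge\frac{(\mathrm E[N])^2}{\mathrm E[N^2]}\ge\frac{np}{np+K}. \tag{3.3}
$$

The left side is $\Pr[M_n>u_n]$, so letting $n\to\infty$ yields

$$
\frac{\tau}{\tau+K}\le1-\mathrm e^{-\theta\tau}\le\theta\tau .
$$

Divide by $\tau$, and let $\tau\downarrow0$ and then $c\downarrow C$. □

Estimate (3.2) plays the role of equation (4.2) in RRSS. In the technical report, that equation is derived by bounding $\mathbf 1(y>u)$ by $V(y)/V(x)$ for $x>u$, which monotonicity justifies only for $y\ge x$. Dividing by $V(u)$, as above, repairs the step at the cost of a constant factor.

## 4 Chains with an integrable drift function

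The proof above uses (3.1) only to obtain (3.2) with summable $\gamma_k$. Since $\theta$ is assumed to exist, it is enough to have such an estimate along one sequence of levels, and we are free to choose the levels.

**LEMMA 4.1.** *Let $A_j$ be intervals of the form $(v_j,x_+)$ or $[v_j,x_+)$ with $0<p_j:=\pi(A_j)\to0$. Suppose that every pair $(A,p)=(A_j,p_j)$ satisfies (3.2) with the same summable sequence $\gamma_k\ge0$. If the extremal index $\theta$ exists, then $\theta\ge1/K$, where $K=1+2\sum_{k\ge1}\gamma_k$.*

*Proof.* Fix $\tau>0$ and put $n_j=\lceil\tau/p_j\rceil$ and $B_j=(u_{n_j}(\tau),x_+)$. One of $A_j$ and $B_j$ contains the other. Hence the probabilities that $X_1,\dots,X_{n_j}$ visit these two sets differ by at most $n_j|p_j-\pi(B_j)|$, which tends to $|\tau-\tau|=0$.

The probability of visiting $B_j$ tends to $1-\mathrm e^{-\theta\tau}$. That of visiting $A_j$ is at least $n_jp_j/(n_jp_j+K)$ by (3.3), whose derivation used only stationarity and (3.2). Thus $\theta\tau\ge\tau/(\tau+K)$, and we let $\tau\downarrow0$. □

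We shall take levels at which $V(u)\Pr[X\ge u]$ is at least half as large as at any higher level. This is an elementary version of the device of Pólya peaks; see Bingham *et al.* (1987, section 2.5).

**THEOREM 4.2.** *Let $\{X_n\}$ satisfy (2.2). Suppose that, for some $x_0<x_+$, the function $V$ is non-decreasing and $\pi$-integrable on $[x_0,x_+)$. If the extremal index $\theta$ exists, then*

$$
\theta\ge\frac{1-\sqrt\rho}{1+(2R+3)\sqrt\rho}>0.
$$

*Proof.* The function $h(x)=V(x)\Pr[X\ge x]$ is positive on $[x_0,x_+)$ and bounded there by $\int_{[x_0,x_+)}V\,\mathrm d\pi$. Given $x_1\in[x_0,x_+)$, choose $u\in[x_1,x_+)$ such that $h\le2h(u)$ on $[x_1,x_+)$. Put $A=[u,x_+)$ and $p=\pi(A)$.

For $t\ge1$, let $S=\{x\in A:V(x)>tV(u)\}$. Every $x\in S$ satisfies

$$
\Pr[X\ge x]=\frac{h(x)}{V(x)}\le\frac{2h(u)}{tV(u)}=\frac{2p}{t}.
$$

Since $S$ is empty or an interval with right end-point $x_+$, it follows that $\pi(S)\le2p/t$.

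For $x\in A\setminus S$, inequality (2.2) with $g=V(u)\mathbf 1_A$ gives $P^k(x,A)\le p+R\rho^kt$. For $x\in S$ we use $P^k(x,A)\le1$. Integrating over $A$,

$$
\Pr[X_0\in A,\,X_k\in A]\le p^2+R\rho^ktp+2p/t.
$$

The choice $t=\rho^{-k/2}$ gives (3.2) with $\gamma_k=(R+2)\rho^{k/2}$. As $x_1\uparrow x_+$ we have $p\to0$, so Lemma 4.1 applies. □

Condition (3.1) implies the integrability required here, after increasing $x_0$ if necessary. So does the drift inequality (2.3). Indeed, iterating (2.3) and using stationarity, we have for each $m>0$

$$
\int\min(V,m)\,\mathrm d\pi\le\int\min\left(\lambda^kV+\frac b{1-\lambda},\,m\right)\mathrm d\pi .
$$

Letting $k\to\infty$ and then $m\to\infty$ gives $\int V\,\mathrm d\pi\le b/(1-\lambda)$. Thus, for an eventually non-decreasing drift function satisfying (2.3), hypothesis (3.1) can be deleted from the theorem of RRSS.

Monotonicity cannot be deleted from Theorem 4.2, as the next example shows. Holding a process near one height for a long time is a familiar way to produce counterexamples; compare Smith (1988) and Häggström (2005).

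**EXAMPLE 4.3.** For each integer $m\ge1$, divide $[m,m+1)$ into consecutive half-open intervals $I_{m,1},\dots,I_{m,m}$ of equal length. Let $D=(-\infty,1)\cup\bigcup_mI_{m,1}$. From $I_{m,j}$ with $j\ge2$, the chain moves to a uniform point of $I_{m,j-1}$. From $D$, it selects $m\ge1$ with probability $2^{-m}$ and moves to a uniform point of $I_{m,m}$. The stationary distribution spreads mass $2^{-m-1}$ uniformly over each $I_{m,j}$, so that $\pi(D)=1/2$.

The set $D$ is an atom, hence small. It is reached from every point, and $P(x,D)=1/2$ for $x\in D$, so the chain is $\varphi$-irreducible and aperiodic. Put $V=(3/2)^j$ on $I_{m,j}$ and $V=3/2$ on $(-\infty,1)$. Then $PV=\frac23V$ outside $D$ and $PV=3$ on $D$. Hence (2.3) and (2.2) hold, and $V$ is integrable.

Since $\pi$ is continuous, for each $\tau>0$ there are levels with $n\Pr[X>u_n]\to\tau$. Put $m=\lfloor u_n\rfloor$, which tends to infinity. We have $\Pr[X>u_n]\ge\pi[m+1,m+2)=(m+1)2^{-m-2}$. The chain can enter $[m,\infty)$ from below only by a jump from $D$, so $\Pr[X_0<m\le X_1]\le2^{-m}$. Therefore

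$$
\Pr[M_n>u_n]\le\Pr[X\ge m]+n2^{-m}\le\Pr[X\ge m]+\frac{4n\Pr[X>u_n]}{m+1}\to0.
$$

This geometrically ergodic chain has extremal index zero.

## 5 Reversible chains and the Metropolis algorithm

For reversible chains, (3.2) holds whatever the shape of $V$. The reason is the known equivalence between geometric ergodicity and an $L^2(\pi)$ spectral gap (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). We include the short argument for the part we need.

**THEOREM 5.1.** *Let $\{X_n\}$ be reversible and satisfy (2.2) with $\int V\,\mathrm d\pi<\infty$. If the extremal index $\theta$ exists, then $\theta\ge(1-\rho)/(1+\rho)$.*

*Proof.* For $u<x_+$, put $A=(u,x_+)$, $p=\pi(A)$ and $f=\mathbf 1_A-p$. The operator $P$ is a self-adjoint contraction on $L^2(\pi)$. By the spectral theorem, there is a positive measure $\mu$ on $[-1,1]$, of total mass $p(1-p)$, such that

$$
\Pr[X_0\in A,\,X_k\in A]-p^2=\int fP^kf\,\mathrm d\pi=\int s^k\,\mu(\mathrm ds).
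$$

Since $|f|\le1\le V$, inequality (2.2) bounds the middle term by $R\rho^k\int V\,\mathrm d\pi$. Letting $k\to\infty$ through even values shows that $\mu$ is concentrated on $[-\rho,\rho]$. Hence (3.2) holds with $\gamma_k=\rho^k$. Let $u\uparrow x_+$ and apply Lemma 4.1. □

The random walk Metropolis algorithm is reversible by construction. If it satisfies (2.2) with an integrable drift function, its extremal index, when it exists, is therefore at least $(1-\rho)/(1+\rho)$. The exact values of $\theta$ found in section 5 of RRSS for particular target tails are separate results, which we do not reprove.
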